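# THE COST OF EVALUATING A REGULAR INFLUENCE DIAGRAM: NEARLY TIGHT BOUNDS FOR EVERY GRAPH UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

Arc reversal and node removal evaluate any regular influence diagram, but when could another method be much faster? We answer this question for every graph, for the exact evaluation of diagrams with finite state spaces, no forgetting and additive utility. We define a width $w$ of the graph. The classical reductions, applied separately to each utility term and with some decisions removed out of order, take time essentially $d^{w+1}$, where $d$ is the largest number of states of a variable. Assuming the Exponential Time Hypothesis, on each graph with $w\ge4$ every algorithm has worst-case exponent at least $cw/\log w$ as $d$ grows, for an absolute constant $c>0$. Under the same hypothesis, a class of graphs whose chance and value nodes have boundedly many direct predecessors can be evaluated in polynomial time if and only if its width is bounded. The decisions may observe any number of variables.

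---

Shachter (1986) showed that a regular influence diagram can be evaluated by reversing arcs and removing nodes, and he asked for the best order in which to do so. Behind that question is a more basic one: how much work does the graph of a decision problem force on any method of solution?

Later algorithms found structure that the original one missed. They keep additive utility terms apart (Tatman and Shachter 1990), use junction trees (Jensen, Jensen and Dittmer 1994), and discard observations that are not requisite (Shachter 1998, Nielsen and Jensen 1999, Lauritzen and Nilsson 2001). Others exchange decisions that commute (Pralet, Schiex and Verfaillie 2006) or optimize over beliefs (Hansen, Shi and Khaled 2016). None of this work says whether further rules could make new classes of graphs tractable.

Without decisions, the answer is essentially known. Under standard hypotheses, treewidth governs constraint satisfaction and probabilistic inference (Grohe 2007, Chandrasekaran, Srebro and Harsha 2008, Kwisthout, Bodlaender and van der Gaag 2010). Marx (2010) determined the exponent for binary constraints up to a logarithmic factor. There are related classifications for quantified formulas and for counting answers to queries (Chen and Dalmau 2012, Chen and Mengel 2015, Dell, Roth and Wellnitz 2019). For influence diagrams, the hardness results we know concern particular families of graphs (Papadimitriou and Tsitsiklis 1987, Park and Darwiche 2004, Mauá, de Campos and Zaffalon 2012).

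This paper treats all regular diagrams. Let $e(G)$ be the best exponent of $d$ that any algorithm can achieve on the graph $G$. We define a width $w$ of $G$ and prove that

$$c\,\frac{w}{\log w}\;\le\;e(G)\;\le\;w+1 .$$

The left inequality assumes the Exponential Time Hypothesis (ETH) and $w\ge4$. Under the Strong Exponential Time Hypothesis (SETH), one part of the bound has constant one: with a single value node, $e(G)$ is at least the number of requisite observations of any decision.

The upper bound assembles known operations. The contribution is the width and the lower bound, which shows that these operations already capture all the tractability that the graph can guarantee. Its main tool plants a prescribed function at any stage of backward induction, however many decisions lie between that stage and the value nodes. The use of parities comes from the completeness proofs for value of information by Everitt et al. (2021) and van Merwijk, Carey and Everitt (2022). The latter construction exponentiates a state space each time it passes through a decision. A lower bound on running time cannot afford that, and our construction enlarges state spaces only polynomially.

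Section 1 gives examples and Section 2 defines the width. Section 3 presents the algorithm. Section 4 develops the transformations that plant a function, and Section 5 uses them to prove the lower bound. Section 6 gives conclusions and open questions.

## 1. Examples

Consider first a Markov decision process with $T$ periods. With its no-forgetting arcs, the graph contains a clique of size $2T$, yet the problem is easy. Now hide the states and give the decision maker one noisy report in each period. Without its informational arcs, this graph has bounded treewidth, yet node removal builds a table over the whole history. Treewidth is therefore the wrong measure whether or not informational arcs are counted.

Next, suppose that $k$ local decisions are followed by a central decision. There is one utility term for each local decision together with the central one. A further term involves the central decision and a random demand.

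If the demand is observed at the outset, the problem is easy: try each central alternative and optimize the local decisions separately. Removing decisions in reverse order of time would instead build a table over all $k$ local decisions. Now let the demand be observed only just before the central decision. We will see that, under SETH, no algorithm then has exponent below $k-1$.

Finally, suppose that a large belief network affects only the quality of a report, which a decision maker reads before guessing a hidden state. If the guess is fixed, the network is barren and can be deleted. Any hardness in the network must reach the value through the optimal response to the report. A lower bound for all graphs must handle any number of such responses nested inside one another.

## 2. Formal Definition of the Width

An influence diagram has an acyclic directed graph $G$ whose node set $N$ consists of chance, decision and value nodes. Each chance or decision node $y$ has a variable $X_y$ with finitely many states. A chance node $y$ has conditional predecessors $C(y)$, a *family* $\mathrm{fa}(y)=C(y)\cup\{y\}$, and a probability table $\pi_y$. A value node $v$ has no successors and has a utility table $U_v(x_{C(v)})$.

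The decisions are numbered $1,\dots,m$. Decision $j$ observes its informational predecessors $I(j)$. Put $K(j)=I(j)\cup\{j\}$ and $K(0)=\emptyset$. The diagram is *regular* if $K(j)\subseteq I(j+1)$ for all $j<m$, and all diagrams below are regular. With one value node, this is Shachter's model after the no-forgetting arcs have been added.

A policy $\delta$ chooses each $X_j$ as a function of $X_{I(j)}$. To *evaluate* the diagram is to compute its *value*, $\max_\delta \mathrm E_\delta\sum_vU_v$. The symbols $\mathrm P$ and $\mathrm E$ without a subscript refer to the distribution in which all decisions are made independently and uniformly at random.

Ancestors and descendants always refer to paths of conditional arcs, including paths of length zero. By acyclicity, no node of $I(j)$ descends from decision $j$ or from a later decision.

Let $d$ be the largest number of states of a variable. Table entries are fractions over a given common denominator, with numerators and denominator of at most $b$ bits. The *exponent* $e(G)$ is the infimum of the numbers $e\ge0$ such that some deterministic algorithm evaluates every diagram on $G$ in time $O(d^e(b+\log d)^{O(1)})$. The algorithm may be designed for $G$ alone. It may look up individual table entries and need not read them all. Logarithms have base 2.

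Backward induction manipulates *terms*. Each term $t$ has a *scope* $F(t)$, a *stage* $p(t)$, and a *requisite set* $Q(t)\subseteq K(p(t))$, defined below. A term is named by the value node or decision that creates it.

```
DEFINE PROCEDURE terms TO BE
  BEGIN
    make each value node v a current term, with F(v) ← C(v)
    FOR j = m DOWN TO 1 DO
      BEGIN
        S ← {current terms t | F(t) contains a descendant of j}
        IF S ≠ ∅ THEN
          BEGIN
            FOR t ∈ S DO p(t) ← j
            F(j) ← (union of Q(t) over t ∈ S) \ {j}
            replace the terms in S by the new term j
          END
      END
    FOR each remaining current term t DO p(t) ← 0
  END
```

The terms form a forest in which the children of term $j$ are the terms of stage $j$. The nodes *below* $t$ are those in its subtree, including $t$.

To define $Q(t)$, let $j=p(t)$, and let $A$ be the set of ancestors of $F(t)\cup K(j)$. Form an undirected graph on the chance nodes of $A$ and one extra vertex $t$. It has an edge for each arc $(u,y)$ between these chance nodes with $u\notin K(j)$, and an edge $(u,t)$ for each $u\in F(t)\setminus K(j)$.

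Let $\Gamma(t)$ be the component containing $t$, and let $Y(t)$ be its set of chance nodes. With the convention $\mathrm{fa}(t)=F(t)$, put

$$H(t)=Y(t)\setminus K(j),\qquad Q(t)=K(j)\cap\bigcup_{y\in\Gamma(t)}\mathrm{fa}(y).$$

We call $H(t)$ the *hidden nodes* of $t$. The set $Q(t)$ is the usual set of requisite observations for $F(t)$ given $K(j)$.

**Proposition 1. Scopes.** *Let $t$ have stage $j$.*

*(a) Every decision that is an ancestor of $F(t)$ belongs to $K(j)$.*

*(b) If $j\ge1$, then $j\in Q(t)$.*

*(c) Each hidden node of $t$ is the tail of an edge of $\Gamma(t)$.*

**Proof.** A term $i$ created by a decision has scope inside $I(i)$, which contains no descendant of $i$ or of a later decision. Every term is removed by the first decision processed that is an ancestor of its scope. This gives (a).

For (b), either $j\in F(t)$, or a path of conditional arcs leads from $j$ through chance nodes into $F(t)$. Those chance nodes descend from $j$, so they are outside $K(j)$ and belong to $\Gamma(t)$. The first of them has $j$ in its family.

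For (c), a node of $A\setminus K(j)$ either belongs to $F(t)$ or has a conditional arc to a node of $A$. ∎

Each term has a function $\varphi_t$ on $F(t)$ and a function $\psi_t$ on $Q(t)$. For a value node, $\varphi_v=U_v$. The other functions are

$$\psi_t=\frac{\sum_{x_{H(t)}}\varphi_t\prod_{y\in Y(t)}\pi_y}{\sum_{x_{H(t)}}\prod_{y\in Y(t)}\pi_y},\qquad \varphi_j=\max_{x_j}\sum_{t:\,p(t)=j}\psi_t, \tag{1}$$

where a quotient with zero denominator is taken to be zero.

**Proposition 2. Backward Induction.** *Let $t$ have stage $j$. Then $\psi_t=\mathrm E[\varphi_t\mid X_{K(j)}]$ wherever the condition has positive probability. The value of the diagram is the sum of the constants $\psi_t$ of stage 0. If all value nodes not below $t$ have zero utility, the value is*

$$\max_\delta\mathrm E_\delta\,\varphi_t=\max_\delta\mathrm E_\delta\,\psi_t. \tag{2}$$

**Proof.** The decisions in $A$ are exactly $1,\dots,j$. Under any policy, and under $\mathrm P$, the distribution of $X_A$ is the product of the chance tables in $A$ and of factors that involve only $K(j)$.

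The tables of $Y(t)$ and the function $\varphi_t$ involve only $H(t)\cup Q(t)$. The other tables in $A$ involve no node of $H(t)$. All factors outside $Y(t)$ therefore cancel on conditioning, which leaves (1). In particular, $\mathrm E_\delta\varphi_t=\mathrm E_\delta\psi_t$.

We claim that, for fixed rules for decisions $1,\dots,j$, the maximal expected utility is $\sum\mathrm E_\delta\varphi_t$, summed over the terms current just before $j$ is processed. This is clear for $j=m$.

The current terms whose stage is not $j$ have scopes unaffected by the rule for $j$. In the others, replace $\varphi_t$ by $\psi_t$. The best rule for $j$ maximizes their sum separately for each $x_{I(j)}$, producing $\varphi_j$. This proves the claim for $j-1$.

The case $j=0$ gives the value. Under the last hypothesis, all terms current together with $t$ are zero, which gives (2). ∎

Some functions $\varphi_i$ need never be written down. Call a decision term $i$ *merged* if $p(i)\ge1$ and $F(i)\subseteq K(p(i))$. For such a term, $Q(i)=F(i)$ and $\psi_i=\varphi_i$. All other terms, including the value nodes, are *tabulated*.

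The *block* $B_i$ of a decision term $i$ consists of $i$ and the blocks of its merged children. Its *inputs* are the tabulated terms whose stage lies in $B_i$. The *block graph* has vertex set $B_i$ and joins two decisions if they belong to $Q(t)$ for a common input $t$.

**Proposition 3. Blocks.** *The sets $Q(t)$ of the inputs of $B_i$ have union $B_i\cup F(i)$, and $B_i\cap F(i)=\emptyset$. The block graph is connected, and*

$$\varphi_i=\max_{x_{B_i}}\sum_{t\text{ an input of }B_i}\psi_t. \tag{3}$$

**Proof.** Use induction on the forest. The blocks of the merged children of $i$ are disjoint from one another and from $K(i)$. The inputs of a merged child $i'$ involve only $B_{i'}\cup F(i')\subseteq B_{i'}\cup K(i)$. Their maxima can therefore be taken outside the sum in (1). This gives (3) and, with Proposition 1(b), the assertion about the union.

For each merged child $i'$, we have $i\in F(i')$. Hence $i\in Q(t)$ for some input $t$ of $B_{i'}$. That set also contains $p(t)\in B_{i'}$, so $i$ is adjacent to the connected set $B_{i'}$. ∎

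The *hidden graph* of $t$ has vertex set $H(t)$ and joins two nodes if they lie in $\mathrm{fa}(y)$ for a common $y\in Y(t)$.

We can now define the width. Let $\beta$ be the largest value of $|F(t)\cup Q(t)|$ over the tabulated terms. Let $\tau$ be the largest treewidth of a hidden graph or block graph of a tabulated term, counting an empty graph as having treewidth zero. The *width* of $G$ is

$$w=\beta+\tau .$$

The terms, their sets and graphs, and $\beta$ can all be found in polynomial time.

## 3. The Algorithm

The algorithm computes tables only for the tabulated terms.

```
DEFINE PROCEDURE evaluate TO BE
  BEGIN
    FOR each tabulated term t, in decreasing order of stage, DO
      BEGIN
        IF t is a decision term
          THEN find φ(t) by removing the decisions of its block
        find ψ(t) by removing its hidden nodes
      END
    RETURN the sum of ψ(t) over the terms of stage 0
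  END
```

**Theorem 1. Upper Bound.** *Given elimination orders of width at most $\tau$ for the hidden and block graphs, a regular diagram can be evaluated in time $d^{w+1}(|N|+b+\log d)^{O(1)}$. In particular, $e(G)\le w+1$.*

**Proof.** Correctness follows from Propositions 2 and 3. The inputs of a block have later stages than the term it produces, so their tables are available when needed.

To compute (3), eliminate the decisions in the given order for the block graph. Each step adds the tables containing one decision and maximizes over it. It involves at most $\tau+1$ decisions of the block, together with $F(t)$.

To compute the numerator and denominator of $\psi_t$, sum out $H(t)\setminus F(t)$ in the given order for the hidden graph, and then sum out the remaining hidden nodes. Each step involves at most $\tau+1$ nodes outside $F(t)\cup Q(t)$. Thus every table has at most $d^{w+1}$ entries.

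It remains to control the lengths of the numbers. If $L$ is the common denominator, the value is an integer multiple of $L^{-|N|}$. Round each entry of each table $\psi_t$ to the nearest multiple of $L^{-|N|}/(2|N|)$. Averaging and maximization do not increase the largest error, and each term is used once. The final error is therefore at most $L^{-|N|}/4$, and one more rounding recovers the value. ∎

These steps are the familiar reductions. The table $\psi_t$ can also be obtained on a copy of the diagram containing only $\varphi_t$ and the tables of $Y(t)$. To remove a hidden node, reverse its arcs to chance nodes and then take an expectation. This involves only the nodes that share a table with it, just as summation does (compare Shachter, Andersen and Poh 1990).

The one departure from the original rules, apart from keeping terms separate, is the order of removal within a block. With a single value node, each block has one input, and reverse order of time suffices.

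## 4. Transformations That Plant a Function

Fix $G$. We will build a diagram on $G$ from an instance of a hard problem. In this section, *polynomial* means polynomial in the size of that instance, with degree depending on $G$.

The state of each node will be a tuple of *registers*, initially empty. A construction step adds registers to some nodes. For a chance node, it specifies a strictly positive distribution for the new registers. This distribution may depend on the node's earlier registers and on the earlier and new registers of its conditional predecessors. The final table $\pi_y$ is the product of these distributions.

Under $\mathrm P$, we can generate the registers one step at a time, with decision registers independent and uniform. The steps can be generated in any order in which each follows those whose registers it uses. Tables are specified by polynomial-time programs for their entries and are not written out.

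A *box* on a set $S$ of nodes is a product $R=\prod_{y\in S}R_y$, where $R_y$ is a polynomial-time function from the registers of $y$ to $\{0,1\}$. A function is *simple* if it is given as a combination of polynomially many boxes, with integer coefficients of polynomial length. Sums and products of simple functions are simple.

A function is *admissible for $t$* if it has the form

$$g=\sum_{k=1}^r c_k\prod_{y\in\Gamma(t)}\chi_{k,y}. \tag{4}$$

Here $r\ge1$ is polynomial and the $c_k$ are integers of polynomial length. Each $\chi_{k,y}$ is a polynomial-time function from the registers of $\mathrm{fa}(y)$ to $\{0,1\}$, and each $\chi_{k,t}$ is a box on $F(t)$. Every simple function on $Q(t)$ is admissible, since each node of $Q(t)$ lies in one of these families.

The first transformation carries an admissible function to the scope of $t$, at the price of a random sign.

**Proposition 4. Signals.** *Let $t$ have stage $j$, and let $g$ be admissible for $t$. In one step we can add a sign $s_y\in\{-1,1\}$ to each $y\in Y(t)\cap K(j)$, and registers with polynomially many values to the hidden nodes, so that the following holds. Given the earlier registers $Z$, the vector $s$ of signs is uniform. There is a simple function $\Phi$ on $F(t)$ with*

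$$\mathrm E[\Phi\mid Z,s]=\sigma g,\qquad \sigma=\prod_y s_y .$$

**Proof.** Let $h=\lceil\log(r+1)\rceil$. Choose distinct nontrivial characters $\omega_1,\dots,\omega_r$ of the group $\{0,1\}^h$, that is, parity functions with values $\pm1$. Put $\omega_0=1$. Under the uniform distribution, the mean of $\omega_k\omega_l$ is one if $k=l$ and zero otherwise.

For each edge $f$ of $\Gamma(t)$, add a register $\xi_f\in\{0,1\}^h$ at its tail, which is a hidden node. For $y\in\Gamma(t)$ and $k\ge1$, let $W_{k,y}$ be the product of $\omega_k(\xi_f)$ over the edges at $y$, multiplied by $s_y$ if $y$ has a sign. Give the new registers of each $y\in Y(t)$ the following density relative to the uniform distribution:

$$1+\frac1{2r}\sum_{k=1}^r\chi_{k,y}W_{k,y}. \tag{5}$$

This is positive and involves only $\mathrm{fa}(y)$. It has mean one over the new registers of $y$, because $y$ holds either a sign or, by Proposition 1(c), one of the $\xi_f$. Define

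$$\Phi=(2r)^{|Y(t)|}\sum_{k=1}^r c_k\chi_{k,t}W_{k,t}.$$

Each $W_{k,t}$ is a product of $\pm1$ functions of single nodes of $F(t)$, so $\Phi$ is simple.

Expand the product of (5) over $Y(t)$. Each summand gives every node a label in $\{0,\dots,r\}$, with 0 standing for the constant term. Give $t$ the label 0, or the label $k$ if the product is multiplied by the $k$th summand of $\Phi$.

Now average over the $\xi_f$. A summand vanishes unless the two ends of every edge have the same label. Since $\Gamma(t)$ is connected, all labels must agree. The product of the densities therefore has average one, so $s$ is uniform given $Z$. Its product with $\Phi$ has average $\sigma g$. ∎

The second transformation makes the decisions of a block cooperate in selecting a box.

**Proposition 5. Claims.** *Let $i$ be a tabulated decision term. Let $R_1,\dots,R_r$ be polynomially many boxes on $F(i)$, and let $c$ and $c_1,\dots,c_r\ge0$ be integers of polynomial length. We can add a register in $\{0,\dots,r\}$ to each decision of $B_i$, and give each input $t$ a simple function $g_t$ on $Q(t)$, so that the maximum of $\sum_tg_t$ over the new registers is*

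$$c+\max_k c_kR_k .$$

**Proof.** Call the new registers *claims*. Put $c_0=0$ and $\Lambda=\max_kc_k$. In $g_t$, impose a penalty of $\Lambda$ for each occurrence of either of the following:

1. Two decisions in $Q(t)\cap B_i$ make different claims.
2. Decision $p(t)$ claims $k\ge1$, and a node $y\in Q(t)\setminus B_i$ has $R_{k,y}=0$.

For one input $t$, also add $c+c_k$, where $k$ is the claim of $p(t)$. All these functions are simple.

If any penalty is incurred, the total is at most $c$. By Proposition 3, none is incurred exactly when all decisions make the same claim $k$ and either $k=0$ or $R_k=1$. The total is then $c+c_k$. ∎

We now alternate the two transformations down the forest.

**Theorem 2. Planting.** *Let $t$ be a tabulated term with nonempty scope and stage $j$. Let $g$ be admissible for $t$, and let $c$ be an integer of polynomial length. In polynomial time we can add registers with polynomially many values, and choose integer utilities for the value nodes below $t$, so that:*

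*(a) under $\mathrm P$, the added registers on $K(j)$ are jointly independent of the registers not added by this construction;*

*(b) $\psi_t=c+\sigma\,\mathrm E[g\mid X_{K(j)}]$, where $\sigma=\pm1$ is determined by the added registers on $I(j)$, and $\sigma=1$ if $j=0$.*

*Both statements remain true after any further steps that do not use the added registers.*

The theorem has an exact form, which its proof also uses inductively. Suppose that $j\ge1$ and that $g$ is a simple function on $Q(t)$. Add a sign register $a_t$ to decision $j$, which belongs to $Q(t)$ by Proposition 1(b). Let $M$ be the sum of the absolute values of the coefficients of $g$. Plant $a_t(g+M)$ with constant $-M$. Then $\psi_t=-M+\sigma a_t(g+M)$, and since $g+M\ge0$,

$$\max_{a_t}\psi_t=g. \tag{6}$$

**Proof.** Use induction on the height of $t$ in the forest. Apply Proposition 4 to obtain $s$ and $\Phi$. If $t$ is a value node, set $U_t=c+\Phi$.

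Otherwise, write

$$c+\Phi=c'+\sum_{k=1}^{r'}c'_kR_k$$

with boxes $R_k$, coefficients $c'_k\ge0$ and $r'\ge1$. Negative coefficients can be eliminated with the identity

$$-z_1\cdots z_n=-1+\sum_{l=1}^n z_1\cdots z_{l-1}(1-z_l).$$

Because $t$ is tabulated and has nonempty scope, $F(t)$ contains a node outside $K(j)$. By Proposition 1(a), it is a chance node. Give it a register $\rho$, uniform on $\{1,\dots,r'\}$ and independent of the earlier registers.

Apply Proposition 5 to the disjoint boxes $R_k\cdot\mathbf 1[\rho=k]$, with weights $r'c'_k$ and constant $c'$. For each input $t'$, plant the resulting function $g_{t'}$ in the exact form (6), using the induction hypothesis. Different inputs have different value nodes below them, and the steps for one input do not use the registers added for another. Each $a_{t'}$ occurs only in $\psi_{t'}$. Equation (3) therefore gives

$$\varphi_t=c'+r'c'_\rho R_\rho ,$$

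whose average over $\rho$ is $c+\Phi$.

Let $Z$ be all registers not added by this construction, including those of any further steps. These can be generated first. In both cases we have shown that

$$\mathrm E[\varphi_t\mid Z,s]=c+\sigma g. \tag{7}$$

We must check that the rest of $X_{K(j)}$ does not change this expectation. For every term $t'$ below $t$, the registers $\xi_f$ and $\rho$ added for $t'$ lie outside $K(p(t'))\supseteq K(j)$. All added decision registers lie on decisions later than $j$. Thus every added register on $K(j)$ is a sign from an application of Proposition 4.

Each vector of signs is uniform given everything generated before its step. This proves (a). It also shows that the signs added strictly below $t$ are jointly independent of $Z$ and the registers $s,\xi,\rho$ added for $t$. Those registers determine $\varphi_t$. Hence (7) remains true on conditioning on all of $X_{K(j)}$ as well. Averaging over the unobserved part of $Z$ and applying Proposition 2 gives (b).

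At each level, the number of boxes, the lengths of the coefficients and the ranges of the new registers grow at most polynomially. The number of levels is bounded by $|N|$, so the whole construction is polynomial. ∎

## 5. The Lower Bound

ETH asserts that, for some $\gamma>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\gamma n})$. After decreasing $\gamma$, it also implies that 3-colorability of graphs with $\ell$ edges cannot be decided in time $O(2^{\gamma\ell})$ (Impagliazzo, Paturi and Zane 2001). SETH asserts that, for each $\varepsilon>0$, there is a $k$ for which $k$-CNF satisfiability cannot be decided in time $O(2^{(1-\varepsilon)n})$ (Impagliazzo and Paturi 2001).

We use one further published result. For a graph $J$, let $J^{(q)}$ be obtained by replacing each vertex with a clique of size $q$ and each edge with a complete bipartite graph.

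**Proposition 6. Embedding (Marx 2010).** *There is an absolute constant $c_0$ with the following property. Fix a graph $J$ of treewidth $k\ge2$. For all sufficiently large $\ell$, every graph with $\ell$ edges and no isolated vertices is a minor of $J^{(q)}$, where $q=\lceil c_0\ell(\log k)/k\rceil$. A minor model can be found in time polynomial in $\ell$.*

**Theorem 3. Lower Bound.**

*(a) Assuming ETH, there is a constant $c>0$ such that every regular graph of width $w\ge4$ has $e(G)\ge cw/\log w$.*

*(b) Assuming SETH, every regular graph has $e(G)\ge(\beta-1)/2$, and $e(G)\ge|Q(t)|-1$ for every tabulated term $t$.*

**Proof.** Fix a tabulated term $t$. In each construction below, the value nodes not below $t$ have zero utility, so (2) applies.

The first three constructions start with a CNF formula on $n$ variables and a set of $k\ge1$ nodes. Divide the variables into $k$ groups of at most $\lceil n/k\rceil$. Give each chosen node a register holding the truth values of one group. On chance nodes, these registers are independent and uniform, under every policy. The indicator that a given clause is violated is a box on the chosen nodes.

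*Case 1: the scope of a value node.* Choose the nodes of $F(t)$, and let $U_t$ be the indicator that the formula is satisfied. The value is positive exactly when the formula is satisfiable. Indeed, given a satisfying assignment, the decisions can always select their parts of it, and chance supplies the rest with positive probability.

*Case 2: the chance nodes in the scope of a decision term.* Choose these nodes. Apply Proposition 5 to the boxes for violated clauses, with unit weights and constant zero, and plant each $g_{t'}$ by (6). Then $\varphi_t$ is one if some clause is violated and zero otherwise. The value is less than one exactly when the formula is satisfiable.

*Case 3: a requisite set.* Let $j=p(t)\ge1$, and choose the nodes of $Q(t)\setminus\{j\}$. Give decision $j$ a register $\alpha\in\{0,1\}$. Use (6) to plant

$$g=\alpha\,(1-\text{number of violated clauses}).$$

The maximum of $\psi_t$ over $a_t$ and $\alpha$ is the indicator that the formula is satisfied. As in Case 1, the value is positive exactly when the formula is satisfiable.

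In all three cases, $d\le2^{\lceil n/k\rceil}n^{O(1)}$ for formulas of bounded clause length. The number $b$ is polynomial, and each table entry can be computed in polynomial time when it is requested. An evaluation algorithm with exponent $e$ therefore decides satisfiability in time $2^{en/k}n^{O(1)}$. It follows that $e(G)\ge\gamma k$ under ETH, and that $e(G)\ge k$ under SETH.

If $t$ is a value node, Cases 1 and 3 bound the sizes of $F(t)$ and $Q(t)$. If $t$ is a decision term, every decision in $F(t)$ lies in $Q(t)$ by Proposition 1(a), so Cases 2 and 3 bound $|F(t)\cup Q(t)|$. Terms of stage 0 have $Q(t)=\emptyset$. Altogether,

$$\beta\le 2e(G)/\gamma+1 \tag{8}$$

under ETH, and the same holds with $\gamma=1$ under SETH. This proves (b).

For the last two constructions, let $J$ be a block graph or hidden graph of treewidth $k\ge2$. Given a graph to be 3-colored, with $\ell$ edges, delete its isolated vertices and embed it in $J^{(q)}$ by Proposition 6. Give each node of $J$ a register holding $q$ colors, one for each of its copies.

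Require equal colors along edges within a branch set of the minor. Require different colors along edges between the branch sets of adjacent vertices. These polynomially many constraints can be satisfied exactly when the given graph is 3-colorable. Each involves one node of $J$ or two adjacent nodes.

*Case 4: a block graph.* Assign each constraint to an input $t'$ whose requisite set contains the nodes involved. Let $g_{t'}$ be minus the number of violated constraints assigned to $t'$. This is simple, so we can plant it by (6). By (3), $\varphi_t$ is a constant, which is zero exactly when the graph is 3-colorable.

*Case 5: a hidden graph.* Make the color registers independent and uniform. Assign each constraint to a node $y\in Y(t)$ whose family contains the nodes involved. Let $\chi_y$ indicate that all constraints assigned to $y$ hold.

If $j=p(t)\ge1$, add a sign register $a$ to decision $j$. If $j=0$, put $a=1$. The function $g=a\prod_y\chi_y$ is admissible, so plant it with constant zero. By Theorem 2(a), the colors are independent of $X_{K(j)}$. Hence $\psi_t=\sigma a\theta$, where $\theta$ is the probability that uniform colors satisfy all constraints. When $j\ge1$, decision $j$ observes $\sigma$ and can choose $a=\sigma$. The value is therefore $\theta$, which is positive exactly when the graph is 3-colorable.

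In both cases $d\le3^q\ell^{O(1)}$, and again $b$ and the time to compute an entry are polynomial. ETH thus gives, whenever $\tau\ge2$,

$$e(G)\ge\frac{\gamma}{c_0\log3}\cdot\frac{\tau}{\log\tau}. \tag{9}$$

If $w\ge4$, one of $\beta$ and $\tau$ is at least $w/2\ge2$. Then (8) or (9) proves (a). ∎

**Corollary 1. Tractable Classes.** *Assume ETH. Let $\mathcal G$ be a class of regular graphs in which every chance and value node has at most $\Delta$ direct predecessors. For diagrams on $\mathcal G$, given by explicit lists of states and rational tables, the following are equivalent:*

1. *The graphs in $\mathcal G$ have bounded width.*
2. *The diagrams can be evaluated in polynomial time.*
3. *The diagrams can be evaluated in time $f(G)$ times a fixed polynomial in the input length, for some function $f$.*

**Proof.** If the width is bounded, the elimination orders can be found in polynomial time (Bodlaender 1996), and Theorem 1 applies. Clearly (2) implies (3).

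For a fixed graph in $\mathcal G$, the input has length $O(d^{\Delta+1}(b+\log d))$. If the polynomial in (3) has degree $k$, then $e(G)\le k(\Delta+1)$ throughout $\mathcal G$. Theorem 3(a) now bounds the width. ∎

With a single value node, each decision term $j$ has one child $t$, and $F(j)=Q(t)\setminus\{j\}$. If $t$ is merged, then $F(j)\subseteq F(t)$. By induction, Theorem 3(b) gives $e(G)\ge|F(j)|$ for every decision term. Under SETH, therefore, computing the value alone requires at least the exponent needed to write out a policy table over the requisite observations.

We return to the examples of Section 1. The Markov decision process, with a value node in each period, has width 3 for every horizon $T\ge2$.

In the partially observed version, let one value node depend on the last state and decision. Its requisite set contains all $T$ reports and all $T$ decisions, and the hidden graphs are paths. Thus $\beta=2T+1$ and $\tau=1$. Under SETH,

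$$2T-1\le e(G)\le2T+3 .$$

In the example with $k$ local decisions, an early observation of demand puts all decisions in one block. Its graph is a star, and $w=3$. With the late observation, the central decision produces a tabulated term whose requisite set contains all $k$ local decisions. Under SETH, the exponent is then at least $k-1$. Asking for the value of observing one variable at a different time can thus turn an easy problem into an arbitrarily hard one.

## 6. Conclusions

Under ETH, the cost of evaluating a regular influence diagram is governed by three things: the tables passed between stages, the hidden networks that must be averaged, and the groups of decisions that must be optimized together. Arc reversal and node removal, with terms kept separate and commuting decisions reordered, come within a logarithmic factor of the best exponent on every graph of width at least 4. When chance and value nodes have boundedly many direct predecessors, no additional rule can make a new class of graphs tractable.

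A good order of reductions does not require an expensive search. The terms and blocks are found directly. Elimination orders of width $O(\tau\sqrt{\log\tau})$ can be found in polynomial time (Feige, Hajiaghayi and Lee 2008). Under ETH, the resulting exponent is within a factor $O(\log^{3/2}w)$ of the best achievable by any algorithm.

Several questions remain. We have not removed the logarithm in Theorem 3(a), which comes entirely from Proposition 6. The lower bounds are conditional, and they let the state spaces grow, so they do not classify diagrams whose variables are all binary. They concern exact evaluation and worst-case tables. Approximation, or asymmetry in the numbers, may still save a great deal. Finally, the definition of the terms relies on no forgetting, so teams and decision makers with limited memory need a different analysis.
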